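# Giant Components in Network Creation Games with Disconnected Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the penalized network creation game of Brandes, Hoefer and Nick, players buy edges at price $\alpha$ and pay their distances to all other players, where an unreachable player counts as $\beta$. Disconnected Nash equilibria exist exactly if $\alpha\ge\beta-1$. We ask whether, for fixed parameters in this range, they can have giant, that is, arbitrarily large components. They can for $\beta\le2$, and they cannot for $\beta\ge3$. In between, the answer depends on the integrality of the price. For $2<\beta<3$ and $\alpha\ge\kappa/(3-\beta)$, where $\kappa$ is a very large absolute constant, giant components exist if and only if $\alpha$ is an integer. For every integer $\alpha\ge2$, the supremum of the penalties that admit them exceeds 2 and equals $3-\Theta(1/\alpha)$. For $\alpha=2$ it is $7/3$. Strict equilibria have no giant components for any $\beta>2$.

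## 1 Introduction

Large networks often consist of one giant component and a few small ones. It is natural to expect the same of networks built by selfish agents. However, the benefit of joining a component grows with its size, while the price of an edge does not. A large component can therefore be part of a disconnected equilibrium only if it is unattractive to every outsider, although none of its members wants to improve it or leave it.

In the network creation game (NCG) of Fabrikant et al. [7], each player buys edges at price $\alpha$ and pays the sum of his distances to all other players. Most work on this game concerns the price of anarchy [1, 5], which Alimi et al. [2] recently showed to be unbounded when $\alpha$ grows with the number of players. All equilibria of the NCG are connected. Brandes, Hoefer and Nick [4] introduced the *penalized* game (PCG), in which a disconnected pair has a finite distance $\beta$. They gave examples of non-empty disconnected equilibria and proved a *lower* bound, in terms of $\alpha$, on the size of a non-singleton component. In the related celebrity games with critical distance above 1, every equilibrium is connected or empty [3].

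In this paper we ask how *large* a component of a disconnected equilibrium can be. To our knowledge this has not been studied. We say that $(\alpha,\beta)$ *admits giant components* if the disconnected Nash equilibria for these parameters, over all numbers of players, have components of unbounded size. Table 1 summarizes our results.

| Penalty | $\alpha$ not integral | $\alpha$ integral |
|---|---|---|
| $\beta\le2$ | yes | yes |
| $2<\beta\le 3-\frac{\kappa}{\alpha-1+\kappa}$ | no | yes |
| other $\beta$ with $2<\beta\le3-\frac1\alpha$ | no | $\alpha=2$: iff $\beta\le\frac73$; $\alpha\ge3$: open |
| $\beta>\max\{2,3-\frac1\alpha\}$ | no | no |

*Table 1: Existence of giant components for $\alpha\ge\beta-1$.*

The closest earlier work is by Graham, Hamilton, Levavi and Loh [8], who discovered that integrality matters in the NCG. For fixed non-integral $\alpha>2$ the price of anarchy tends to 1, whereas for integral $\alpha\ge2$ the clique of stars of [1] keeps it away from 1. Their theorem readily excludes giant components for $\beta>2$ and non-integral $\alpha>2$. In Section 3 we adapt their arguments to obtain explicit size bounds that cover all the negative entries of Table 1.

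Their example does not settle the integral case. For $\beta>2$, every member of a non-singleton component needs an incident edge paid by somebody else, and the clique of stars is not a stable component [4]. One might therefore expect that giant components disappear for all $\beta>2$. Our main result, Theorem 4.1, shows that they exist for every integer $\alpha\ge2$ and for penalties up to $3-O(1/\alpha)$. The construction rests on a family of exact tilings of a sparse graph.

Section 2 introduces the model, a criterion for stability and two simple constructions. Section 3 contains the upper bounds, Section 4 the main construction, and Section 5 some open problems.

## 2 The Model and Initial Results

Each player $u$ chooses a set $s_u$ of other players and buys an edge to each of them. His cost is
$$\alpha|s_u|+\sum_{w\ne u}\operatorname{dist}(u,w).$$
Distances are taken in the resulting undirected graph, and they equal $\beta>1$ between different components. A *Nash equilibrium* (NE) is a state in which no player can lower his cost by changing his set. It is *strict* if every change raises his cost.

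We write $a=\alpha-1$ throughout. $N(u)$ and $N[u]$ are the open and closed neighborhoods of $u$, and $N[S]=\bigcup_{y\in S}N[y]$. The *in-neighbors* $I_u$ of $u$ are the players who buy an edge to $u$. We use two results of [4].

* **(F1)** A disconnected NE exists if and only if $\alpha\ge\beta-1$ (Theorem 3.1 there).
* **(F2)** For $\beta>2$, every non-isolated player in a disconnected NE has an in-neighbor (Lemma 3.3 there).

Let $\alpha\ge1$. Consider a state whose player set $V$ is partitioned into *peripheral players* $L$ and *hubs* $H$. We call it *admissible* if

* the graph is 2-connected and has diameter at most 3,
* no edge is bought twice, and every player has an in-neighbor, and
* $|N[y]\cap L|\le a$ for all $y\in V$.

Fix a player $u$. The set $Z_u=N[I_u]$ is within distance 2 of $u$ whatever he does. The *trace* of a player $y$ is $(N[y]\cap L)\setminus Z_u$, and the *deficit* of $y$ is $a$ minus the size of his trace. For $S\subseteq V\setminus(I_u\cup\{u\})$, the *loss* of $S$ is the sum of three nonnegative terms:

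1. the deficits of the members of $S$;
2. the *overlap*, which counts $j-1$ for every vertex lying in $j\ge1$ traces of members of $S$;
3. the number of *missed* hubs, which are the hubs outside $N[S]\cup Z_u$.

**Lemma 2.1.** *Suppose that in an admissible state every $s_u$ has minimum loss. If $\beta\le\min\{\alpha+1,\,2+|L|/|V|\}$, then any disjoint union of copies of this state and isolated players is a NE.*

**Proof.** A player's distances to a component depend only on the edges he buys into that component. We can therefore treat the components separately.

Let $u\in V$. Buying an edge to an in-neighbor is useless. No deviation disconnects $V$, because $V\setminus\{u\}$ is connected and $I_u\neq\emptyset$. If $u$ plays $S$, then for $w\neq u$
$$\operatorname{dist}(u,w)\ge3-\mathbf 1[w\in S\cup I_u]-\mathbf 1[w\in N[S]\cup Z_u],$$
with equality for $S=s_u$. Up to a term independent of $S$, his cost is thus at least $a|S|-|N[S]\setminus Z_u|$, with equality for $s_u$. This expression is the loss of $S$ minus $|H\setminus Z_u|$. Hence $s_u$ is optimal.

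An outsider who buys edges to a non-empty set $S\subseteq V$ has $|N[S]|\le a|S|+|H|$. For $V$ he pays at least
$$\alpha|S|+3|V|-|S|-|N[S]|\ \ge\ 3|V|-|H|\ \ge\ \beta|V|.$$
Finally, an edge to an isolated player is not profitable, since $\alpha+1\ge\beta$. ∎

For small penalties, graphs of diameter 2 suffice. The next example is a variant of the affine plane equilibria of [1].

**Theorem 2.1.** *If $\beta\le2$ and $\alpha\ge\beta-1$, then $(\alpha,\beta)$ admits giant components.*

**Proof.** For $\alpha\le1$, take an isolated player and a clique in which everybody has an in-neighbor. Dropping an edge raises a distance by $1\ge\alpha$. The outsider gains at most $\beta-1\le\alpha$ per edge, as does a member who connects to him.

For $\alpha>1$, take a prime $q\ge2a+6$ and the polarity graph of the projective plane of order $q$ [6]. It has $q^2+q+1$ vertices, degrees $q$ and $q+1$, and diameter 2, and any two vertices have at most one common neighbor. It is 2-connected, because it has diameter 2 and no vertex is adjacent to all others. Let every player buy half of his incident edges, rounded up or down. With $L=\emptyset$ this state is admissible.

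For $v\in s_u$, the set $N(v)\setminus N[u]$ has at least $q-2$ elements. These sets are disjoint from each other and from $Z_u$. Any player other than $u$ and $v$ has at most one neighbor in $N(v)\setminus N[u]$. Suppose that $u$ drops $j\le q/2+1$ edges and adds $j'$ edges. This can reduce his loss only if $j'<j$. In that case he misses at least
$$j(q-2)-j'(j+1)\ge j(q-2-j)\ge ja$$
hubs, so the loss does not decrease. Lemma 2.1 applies. ∎

The first giant component with $\beta>2$ is a complete bipartite graph with a subdivided perfect matching.

**Theorem 2.2.** *For $\alpha=2$ and $\beta\le7/3$ there are giant components.*

**Proof.** For $m\ge3$ and $i\in\mathbb Z_m$, take hubs $h_i,h_i'$ and a peripheral player $v_i$. Both $h_i$ and $h'_i$ buy an edge to $v_i$. For $i\ne j$ there is an edge $h_ih'_j$, bought by $h_i$ if $j=i+1$ and by $h_j'$ otherwise. This state is admissible with $a=1$, and every hub is within distance 2 of all players.

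Peripheral players buy nothing. For each hub, the sets $N[y]\cap L$ of his neighbors $y$ are distinct singletons. Thus all losses are 0, and Lemma 2.1 applies with $|L|/|V|=1/3$. ∎

## 3 Bounded Components

In this section $\beta>2$, so $\alpha>1$ by (F1). We set
$$\eta=\min\{\beta-2,1\},\qquad \Delta=\frac{4\alpha}{\eta}\ln\frac4\eta\ \ge\alpha .$$

**Theorem 3.1.** *Let $\beta>2$, and let $C$ be a component with $k\ge8\alpha^2/\eta$ players in a disconnected NE.*

1. *We have $(\beta-3+1/\alpha)\,k\le2\alpha\Delta$.*
2. *If $\alpha=2$ and $\beta<3$, then $(\beta-7/3)\,k\le2\alpha\Delta$.*
3. *If $\alpha$ is not an integer, then $k\le12\alpha^2\Delta/(\varepsilon\eta)$ with $\varepsilon=\alpha-\lfloor\alpha\rfloor$. If $\alpha$ is an integer and the NE is strict, the same bound holds with $\varepsilon=1$.*

*In particular, for $\beta\ge3$ every component of a disconnected NE has at most $12\alpha^3$ players.*

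All sums below range over $C$. Since no outsider wants to join, and no member $u$ wants to add an edge to $y$, we have
$$\beta k\le\alpha|S|+\sum_w\bigl(1+\operatorname{dist}(S,w)\bigr)\quad\text{for }\emptyset\ne S\subseteq C,\tag{1}$$
$$\sum_w\bigl(\operatorname{dist}(u,w)-1-\operatorname{dist}(y,w)\bigr)^+\le\alpha\quad\text{for }u,y\in C.\tag{2}$$
Let $N_2(u)$ and $F(u)$ be the sets of players in $C$ at distance exactly 2 and at least 3 from $u$, respectively. Parts (a) and (b) of the next lemma are essentially Lemmas 2.1 and 2.2 of [8].

**Lemma 3.1.** *For all $u,y\in C$:*

* *(a) $|N[y]\cap F(u)|\le a$, and the inequality is strict in a strict NE;*
* *(b) $k\le|N[u]|+\alpha|N_2(u)|$, and hence $k-|F(u)|\ge k/\alpha$;*
* *(c) $\sum_w(\operatorname{dist}(u,w)-3)^+\le\alpha^2$.*

**Proof.** If $N[y]$ meets $F(u)$, then $\operatorname{dist}(u,y)\ge2$, and the sum in (2) is at least $1+|N[y]\cap F(u)|$. This gives (a). Each $w\notin N[u]$ contributes 1 to (2) for some $y\in N_2(u)$, which gives (b).

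For (c), sum (2) over all $y$. By (b), each $w$ is within distance 2 of at least $k/\alpha$ players $y$. For each of them it contributes at least $(\operatorname{dist}(u,w)-3)^+$. ∎

Now let $v$ be a player of minimum degree $\delta$ in $C$, and write $F=F(v)$ and $N_2=N_2(v)$.

**Lemma 3.2.** *If $k\ge8\alpha^2/\eta$, then $\delta+1\le\Delta$ and $|F|\ge(\beta-2)k-2\alpha\Delta$.*

**Proof.** Let $S$ contain $v$, and every other player of $C$ independently with probability $\theta=\eta/(4\alpha)$. The term of $w$ in (1) is at most 2 if $w\in N[S]$. It is always at most $4+(\operatorname{dist}(v,w)-3)^+$. Taking expectations gives
$$\beta k\le\alpha(1+\theta k)+2k+2ke^{-\theta(\delta+1)}+\alpha^2 .$$
As $\alpha+\alpha^2\le\eta k/4$, we get $e^{-\theta(\delta+1)}\ge\eta/4$, which is the first claim. For $S=N(v)$, inequality (1) yields $\beta k\le\alpha\delta+2k+|F|+\alpha^2$, which implies the second. ∎

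**Proof of Theorem 3.1.** Part 1 follows from Lemmas 3.1(b) and 3.2. For $\beta\ge3$ we have $\eta=1$ and $\Delta<6\alpha$, which gives the final statement.

For part 2, suppose that a player has degree 1. By (F2) his edge is bought by his neighbor, who would gain $3-\beta>0$ by dropping it. So all degrees are at least 2, and
$$3|F|\le\sum_{w\in F}|N[w]|=\sum_y|N[y]\cap F|\le k .$$
Now apply Lemma 3.2.

Part 3 follows the approach of Lemmas 2.4 and 2.5 in [8]. In both cases $|N[y]\cap F|\le a-\varepsilon$ for all $y$. Let $u\in N_2$, and let $T=s_u\setminus F$. Suppose that $u$ drops the edges to $T$ and connects to all of $N(v)$. He keeps his edges into $F$, so his new distance to any $w\neq v$ is at most $\operatorname{dist}(v,w)$. His distance to $v$ is at most 2.

Outside $F$, only the distances to $T$ can grow, each by 1. For $w\in F$, the increase is at most $(\operatorname{dist}(v,w)-3)^+$, plus 1 if $w$ has a neighbor in $T$. The total increase is at most $(\alpha-\varepsilon)|T|+\alpha^2$. Therefore $\varepsilon|T|\le\alpha\delta+\alpha^2\le2\alpha\Delta$, and $N_2$ spans at most $2\alpha\Delta|N_2|/\varepsilon$ edges.

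If $|N_2|<2a\delta$, then $k\le3\alpha^2\Delta$ by Lemma 3.1(b), and we are done. Otherwise, we count the pairs $(x,w)\in N_2\times F$ at distance at most 2. The set $N_2$ is covered by $\delta$ closed neighborhoods, so $|N_2\cap F(w)|\le a\delta$ for every $w$. Hence there are at least $|F||N_2|/2$ such pairs.

For each pair, $x$ has a neighbor $y\in N_2\cup F$ with $w\in N[y]$. By Lemma 3.1(a), the number of pairs is thus at most $a(4\alpha\Delta/\varepsilon+a)|N_2|$. We obtain $|F|\le10\alpha^2\Delta/\varepsilon$, and Lemma 3.2 gives $\eta k\le12\alpha^2\Delta/\varepsilon$. ∎

## 4 Giant Components for Integral Prices

**Theorem 4.1.** *There is an absolute constant $\kappa$ with the following property. Let $\alpha\ge2$ be an integer and $\beta\le3-\kappa/(\alpha-1+\kappa)$. Then for every sufficiently large $n$ there is a disconnected NE on $n$ players in which all but $O_\alpha(1)$ players lie in one component.*

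Let $\beta^*(\alpha)$ be the supremum of the penalties for which $(\alpha,\beta)$ admits giant components. Together with Sections 2 and 3, the theorem yields the following characterization.

**Corollary 4.1.** *If $\alpha=1$ or $\alpha$ is not an integer, then $\beta^*(\alpha)=\min\{2,\alpha+1\}$. For integers $\alpha\ge2$,*
$$2<3-\frac{\kappa}{\alpha-1+\kappa}\le\beta^*(\alpha)\le3-\frac1\alpha,$$
*and $\beta^*(2)=7/3$. For $2<\beta<3$ and $\alpha\ge\kappa/(3-\beta)$, giant components exist if and only if $\alpha$ is an integer.*

By Theorem 2.2 we may assume $a\ge2$. We need a state as in Lemma 2.1 with only $O(|L|/a)$ hubs. The idea is as follows.

Every peripheral player gets $a-1$ peripheral neighbors. An edge to him then just breaks even for a hub, and this provides his in-neighbors. For a peripheral buyer, such an edge falls short by one unit. We compensate him by making it his cheapest way to reach certain hubs. This requires other hubs whose neighborhoods cover $L$ without any overlap, which leads to a tiling problem.

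### 4.1 Tilings

A *packing* is a set of vertices with pairwise disjoint closed neighborhoods. Given a family of sets called *tiles*, a *tiling* of a set is a partition of it into tiles.

**Lemma 4.1.** *There is an absolute constant $t\ge2$ such that for every integer $a\ge2$ the following exist: an $(a-1)$-regular graph $\Gamma$ without cycles of length 3 or 4, a partition of $V(\Gamma)$ into* blocks *of size $a$, a partition of each block into at most five* segments *of size at most $a/2$, and a family of tiles, with these properties.*

* **(T1)** *Every tile is a packing of size $a$ and a union of segments. Every block is a tile. There are at least twice as many tiles as segments.*
* **(T2)** *If $u$ and $v$ are adjacent, then every vertex in the block of $v$ has a neighbor in the block of $u$. If $u$ lies in the segment $X$, then $N[X]$ is the union of the segments that meet $N[u]$.*
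* **(T3)** *If $X$ is a segment or $X=\emptyset$, there are tilings $\mathcal T(X,\tau)$, $\tau\in\mathbb Z_t$, of $V(\Gamma)\setminus N[X]$ that together use every tile disjoint from $N[X]$. Some tile $f_0$ occurs in $\mathcal T(\emptyset,\tau)$ only for $\tau=0$.*
* **(T4)** *No packing meets every tile.*

**Proof.** Let $g=2^{15}$, and let $r$ be a sufficiently large multiple of $g$.

*The graph.* Choose distinct powers of two $w_{\gamma\gamma'}$ for $0\le\gamma<\gamma'<a$. Let $R$ be the graph on $\mathbb Z_a\times\mathbb Z_r$ that joins $(\gamma,i)$ to $(\gamma',i+w_{\gamma\gamma'})$. This is a standard lift of $K_a$. Each closed neighborhood contains exactly one vertex for each first coordinate. A cycle of length 3 or 4 would give a signed sum of distinct $w_{\gamma\gamma'}$ that vanishes modulo $r$, which is impossible for large $r$.

A *shape* is a pair $(\sigma,\sigma')\in\mathbb Z_a^2$. It cuts the cycle $\mathbb Z_a$ at $0,\lfloor a/2\rfloor,2\lfloor a/2\rfloor,\sigma,\sigma'$ into between two and five half-open *arcs* of length at most $a/2$. A *slab* consists of $a$ disjoint copies of $R$, on the vertex set $V(R)\times\mathbb Z_a$. The graph $\Gamma$ is the disjoint union of $a+1$ slabs for each shape.

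In a slab, the blocks are the sets $\{v\}\times\mathbb Z_a$, and the segments are the sets $\{v\}\times Y$ with $Y$ an arc of its shape. Property (T2) is immediate. A *row* consists of the $r$ blocks of a slab with the same first coordinate $\gamma$. The vertices of a row form a packing.

*The tiles.* Divide each row into *groups* of $g$ blocks, and *link* consecutive groups to form a path. For any two rows in different slabs, also link one group of the first to one group of the second. Since $r$ is large, we can use each group for at most one of these additional links. Every group then has between one and three links.

A *class* consists of the $g$ segments of a group that have the same arc. A tile is any set of $a$ vertices that lies within two linked groups and is a union of segments from distinct classes. Each group contains at least $g^2$ tiles and at most $5g$ segments, so (T1) holds.

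The *pattern* of a tile is the indicator vector of the classes that it meets. For a group $G$ and a union $Y$ of its arcs, let $[G,Y]$ be the indicator vector of the corresponding classes. Put $b(G)=[G,\mathbb Z_a]$, which is a pattern.

*A positive combination of patterns.* The patterns supported on two linked groups $G,G'$ form at most $2^9$ complementary pairs, each with sum $b(G)+b(G')$. Take 11 copies of each pair for each link. This uses each $b(G)$ at most $33\cdot2^9\le g$ times. After adding further copies of the patterns $b(G)$, we obtain integers $y_\pi$ with
$$\sum_\pi y_\pi\pi=g\cdot\mathbf 1,\qquad y_\pi\ge11\ \text{ for every pattern }\pi.\tag{3}$$

*Removing $N[X]$.* Let $X$ be a segment of size $s$. Then $N[X]$ consists of $a$ segments $X_1,\dots,X_a$ of size $s$, one in each row of its slab. Let $e_\gamma$ be the unit vector of the class of $X_\gamma$. We claim that
$$\sum_{\gamma=1}^ae_\gamma=\sum_\pi\nu_\pi\pi\quad\text{with integers }|\nu_\pi|\le10.\tag{4}$$

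For $\gamma=1,\dots,a$, choose a group $G_\gamma$ in a slab of shape $((\gamma-1)s,\gamma s)$. Choose these slabs distinct from each other and from the slab of $X$. Let $W_\gamma\subseteq\mathbb Z_a$ be the cyclic interval of length $s$ that starts at $(\gamma-1)s$. Let $Y_\gamma=[0,\gamma s\bmod a)$, so that $Y_0=Y_a=\emptyset$. Then
$$[G_\gamma,W_\gamma]=[G_\gamma,Y_\gamma]-[G_\gamma,Y_{\gamma-1}]+\epsilon_\gamma b(G_\gamma)$$
with $\epsilon_\gamma\in\{0,1\}$. Summing over $\gamma$ gives
$$\sum_\gamma e_\gamma=\sum_\gamma\bigl(e_\gamma-[G_\gamma,W_\gamma]\bigr)+\sum_{\gamma<a}\bigl([G_\gamma,Y_\gamma]-[G_{\gamma+1},Y_\gamma]\bigr)+\sum_\gamma\epsilon_\gamma b(G_\gamma).$$

A *move* is a vector $[G,Y]-[G',Y']$ with $G,G'$ linked and $|Y|=|Y'|$. It is the difference of the two patterns $[G,Y]+[G',\mathbb Z_a\setminus Y']$ and $b(G')$. Each difference in the first two sums above involves two rows in different slabs. It is a sum of moves along the first row, across the link between the rows, and along the second row.

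Each row is involved in at most three differences, so each link carries at most three moves. Each pattern is supported on at most three links, so it occurs in at most nine moves. Including the last sum, we obtain (4).

*Proof of (T3).* For $X=\emptyset$ put $\nu=0$. By (3) and (4), taking $y_\pi-\nu_\pi\ge1$ copies of each pattern $\pi$ uses every class as often as it has segments outside $N[X]$. Any class-by-class bijection between these uses and these segments gives a tiling of $V(\Gamma)\setminus N[X]$.

Properly color the graph of links with four colors, and number the classes within each group. This assigns one of 20 labels to each class, so that the classes of any pattern have distinct labels. For each label choose a shift in $\{0,\dots,g-1\}$, and shift the bijections of all classes with that label cyclically by this amount. We obtain $t=g^{20}$ tilings.

Given a tile disjoint from $N[X]$, fix one copy of its pattern. The shifts of its classes can be chosen independently, so in one of the tilings this copy becomes the given tile.

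For $X=\emptyset$, pass to a minimal subfamily of the tilings that still uses all tiles. It has at least two members, since there are more tiles than blocks. The first member contains a tile $f_0$ that no other member uses. Give it index 0, and repeat the second member to restore the number $t$.

*Proof of (T4).* Suppose that a packing $W$ meets every tile. We have $|W|\le|V(\Gamma)|/a$, and every tile lies in a tiling with $|V(\Gamma)|/a$ tiles. So $W$ meets every tile exactly once.

Let $X,X'$ be segments of equal size in two linked groups. Replacing $X$ by $X'$ in its block gives a tile, and hence $|W\cap X|=|W\cap X'|$. Now take a segment $X$ that meets $W$. Passing along rows and through another slab of the same shape, we see that all $a$ segments of $N[X]$ meet $W$. But $N[X]$ is a union of $|X|<a$ closed neighborhoods, each of which contains at most one vertex of $W$. This is a contradiction. ∎

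### 4.2 The Network

Let $Q=t(4t+3)$, $J=3Q$ and $D=2J+1$. A *color* is a pair $(\zeta,i)\in\mathbb Z_3\times\{1,\dots,Q\}$, and $\zeta$ is its *zone*. A *schedule* for zone $\zeta$ is a pair of maps $\lambda$ and $\rho$ from the colors to $\mathbb Z_D$ and $\mathbb Z_t$, respectively, such that:

* **(S1)** $\lambda(\zeta-1,i)=0$ and $\rho(\zeta-1,i)=-i$ for all $i$;
* **(S2)** colors in different zones have different values of $\lambda$, and no nonzero value is taken more than twice.

Outside zone $\zeta-1$, the map $\lambda$ is nonzero and $\rho$ is unrestricted. For two distinct colors $j,j'$ outside that zone, $\lambda(j')-\lambda(j)$ can be prescribed arbitrarily, except that it must be nonzero if their zones differ. The schedules serve to give in-neighbors to all hubs.

Let $m$ be a large multiple of the number of schedules for a zone. We keep $a$ fixed, and $O(1)$ denotes a bound independent of $m$. Take copies $c=(\zeta,i,\mu)$ of $\Gamma$, one for each color $(\zeta,i)$ and each $\mu\in\mathbb Z_m$. Give each copy a schedule for its zone, so that within each color all schedules occur equally often.

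The vertices of the copies form $L$. There are three kinds of hubs:

* a *root* $z_j$ for each color $j$;
* a *tile hub* $p(c,f,d)$ for each copy $c$, tile $f$ and *layer* $d\in\mathbb Z_D$;
* a *segment hub* $x(c,X,e,\tau,d)$ for each copy $c$, segment $X$, $e\in\{1,2\}$, $\tau\in\mathbb Z_t$ and $d\in\mathbb Z_D$.

Tile hubs and segment hubs inherit the color and zone of their copy. Number the tiles $1,2,\dots$. By (T1) there is a surjection $f\mapsto(X_f,e_f)$ from the tiles onto the pairs $(X,e)$. For $c=(\zeta,i,\mu)$ put $c^f=(\zeta-1,i,\mu+f)$. Edges are bought as follows.

**(E1)** Each edge of a copy of $\Gamma$ is bought by one of its endpoints, chosen arbitrarily.

**(E2)** The tile hub $p(c,f,d)$ buys edges to the vertices of $f$ in $c$, to the root of its color, and to the $t$ segment hubs $x(c^f,X_f,e_f,\tau,d)$, $\tau\in\mathbb Z_t$.

For given $c$ and $c'$, at most one tile $f$ satisfies $c'^f=c$. Hence a segment hub has at most one in-neighbor in each copy. It has at least one in-neighbor in total, and all of them lie in the zone following its own. Its own copy and the $O(1)$ copies of its in-neighbors are called *exceptional* for it.

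**(E3)** The segment hub $x=x(c,X,e,\tau,d)$ buys edges to the vertices of $X$ in $c$ and to all roots. Let $(\lambda,\rho)$ be the schedule of $c$. In every copy $c'$, of color $j$ say, $x$ also buys edges to the hubs $p(c',f,d+\lambda(j))$, where $f$ ranges over

* $\mathcal T(X,\tau)$, if $c'=c$;
* the tiles other than $f^*$ in some tiling of $V(\Gamma)$ containing $f^*$, if $x$ has an in-neighbor $p(c',f^*,d)$;
* $\mathcal T(\emptyset,\tau+\rho(j))$, if $c'$ is not exceptional for $x$.

We write $N_\Gamma$ for neighborhoods within the copies of $\Gamma$.

**Lemma 4.2.** *For large $m$ this state is admissible, and every hub is within distance 2 of every player. Moreover:*

* *(a) For a segment hub $x$, the sets $N[y]\cap L$ of its non-root neighbors $y$ have size $a$ and partition $L$.*
* *(b) For $p=p(c,f,d)$ we have $Z_p\cap L=L\setminus N_\Gamma[f]$, with $f$ taken in copy $c$.*

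**Proof.** Part (a) follows from (E3), because $X$ is a packing.

For (b), let $u\in L\setminus N_\Gamma[f]$ lie in segment $X$ of copy $c'$. If $c'=c$, then $f$ is disjoint from $N_\Gamma[u]$, and hence from $N_\Gamma[X]$ by (T1) and (T2). By (T3), some segment hub of $X$ buys an edge to $p$. If $c'\ne c$, then for at least one value of $e$ the copy $c$ is not exceptional for any hub $x(c',X,e,\cdot,\cdot)$. One of these hubs buys an edge to $p$. In both cases $u\in Z_p$.

Conversely, all in-neighbors of $p$ are segment hubs. By (E3), their segments are disjoint from $N_\Gamma[f]$. This proves (b).

Thus every hub is within distance 2 of all of $L$. For roots this holds via the segment hubs. Two hubs are within distance 2 via a root or a segment hub, except possibly for two tile hubs $p=p(c,f,d)$ and $p'=p(c',f',d')$ of different colors $j,j'$. There are two cases.

*Case 1: $j$ and $j'$ lie in the same zone, or $d\ne d'$.* Choose $\zeta$ so that zone $\zeta-1$ contains neither color. Choose a schedule for $\zeta$ with $\lambda(j')-\lambda(j)=d'-d$, $f\in\mathcal T(\emptyset,\rho(j))$ and $f'\in\mathcal T(\emptyset,\rho(j'))$. For all but $O(1)$ copies $c''$ with this schedule, every hub $x(c'',X,1,0,d-\lambda(j))$ is adjacent to both $p$ and $p'$.

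*Case 2: the zones differ and $d=d'$.* By symmetry, let $p$ lie in zone $\zeta$ and $p'$ in zone $\zeta+1$. The $t$ segment hubs bought by $p$ lie in zone $\zeta-1$, and no copy in zone $\zeta+1$ is exceptional for them. By (S1) they use layer $d$ and all $t$ tilings in $c'$. So one of them is adjacent to $p'$.

Every peripheral player is adjacent to a hub, so the diameter is at most 3. The roots and segment hubs span a complete bipartite graph, and every other player is adjacent to at least two segment hubs. This gives 2-connectivity. Every player has an in-neighbor, no edge is bought twice, and $|N[y]\cap L|\le a$ holds by construction. ∎

### 4.3 Stability

**Lemma 4.3.** *For large $m$, every player's strategy has minimum loss.*

**Proof.** By Lemma 4.2, no player currently misses a hub. For any buyer, a root has deficit $a$ and a segment hub has deficit at least $a/2$. Roots buy nothing and have loss 0. We consider the other three kinds of players in turn.

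*Peripheral players.* Let $u\in L$ and $v\in s_u$. The set $Z_u\cap L$ is the union of the tiles containing $u$ and the sets $N_\Gamma[w]$ for the peripheral in-neighbors $w$ of $u$. Tiles are packings, and $\Gamma$ has no cycles of length 3 or 4. So the trace of $v$ is $N_\Gamma[v]\setminus\{u\}$, and these traces are disjoint. The current loss is therefore $|s_u|\le a-1$.

A strategy $S$ with smaller loss contains no root and at most one segment hub. For $v\in s_u$, let $B_v$ be the block of $v$. These blocks are distinct, because blocks are packings. If $X$ is the segment of $u$, then $B_v$ meets $N_\Gamma[X]$. Hence none of the $D$ tile hubs of $B_v$ lies in $Z_u$. One of the following holds.

* $S$ contains a vertex of $B_v$. By (T2), this vertex has a neighbor in the block of $u$, which lies in $Z_u$. So its deficit is at least 1.
* $S$ contains two tile hubs of $B_v$. Then there is overlap at $v$.
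* $S$ misses a tile hub of $B_v$. This happens whenever the first two cases fail, since $D\ge3$ and a segment hub is adjacent to at most one of these hubs.

The contributions for different $v$ are distinct. So the loss of $S$ is at least $|s_u|$, a contradiction.

*Segment hubs.* By Lemma 4.2(a), the current loss of a segment hub $x$ is $Ja$, all of it due to the roots. A strategy $S$ with smaller loss omits some root $z_j$ and contains at most $2J-1$ segment hubs.

Let $c'$ be a copy of color $j$ that is not exceptional for $x$. No peripheral player or tile hub of $c'$ lies in $Z_x$. Suppose that $S$ has no overlap in $c'$ and misses no tile hub of $c'$. Then $S$ contains at most one of the $D$ hubs of each tile of $c'$, and its segment hubs are adjacent to at most $2J-1$ of them. As $D>2J$, every tile of $c'$ must contain a peripheral member of $S$. These members form a packing, since there is no overlap. This contradicts (T4).

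So each such copy contributes at least 1 to the loss. The total is at least $m-O(1)>Ja$, a contradiction.

*Tile hubs.* Let $p=p(c,f,d)$ have color $j_0$ in zone $\zeta$. By Lemma 4.2(b), its peripheral neighbors cause neither deficit nor overlap. Its current loss is thus $(t+1)a$. Suppose that $S$ has smaller loss.

By Lemma 4.2(b), all members of $S$ outside copy $c$ have deficit $a$. So, apart from peripheral players and tile hubs of $c$, the set $S$ has at most $2t+1$ members. Call a copy $c'\neq c$ *clean* if $S$ contains none of its peripheral players or tile hubs and $c'$ is not exceptional for any segment hub in $S$. All but $O(1)$ copies are clean.

A tile hub $p'=p(c',f',d')\neq p$ of color $j'$ lies in $Z_p$ only if it is adjacent to a segment hub $x$ that buys an edge to $p$. Let $(\lambda,\rho)$ be the schedule of the copy of $x$. Depending on who buys the edge between $x$ and $p'$, one of the following holds:

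* (i) $x$ buys it, and $d'-d=\lambda(j')-\lambda(j_0)$;
* (ii) $p'$ buys it, $x$ belongs to the copy $c'^{f'}$, and $d-d'=\lambda(j_0)$.

First consider the hubs $p(c',f_0,d)$ with $c'$ in zone $\zeta+1$. None of them lies in $Z_p$. Indeed, (i) contradicts (S2). In (ii) the hub $x$ lies in zone $\zeta$, so $\lambda(j_0)\neq0$.

Say that a segment hub with indices $\tau_x,d_x$ and schedule $(\lambda,\rho)$ *serves* the color $j$ if $d_x+\lambda(j)=d$ and $\tau_x+\rho(j)=0$. The root $z_j$ also serves $j$. Every color in zone $\zeta+1$ must be served by a member of $S$. Otherwise, by the choice of $f_0$, the hub $p(c',f_0,d)$ is missed in every clean copy $c'$ of that color.

By (S2), a segment hub outside zone $\zeta-1$ serves at most two colors of zone $\zeta+1$. Such hubs and the roots in $S$ therefore serve at most $4t+2$ of these colors in total. By (S1), a segment hub in zone $\zeta-1$ serves $(\zeta+1,i)$ only if $i\equiv\tau_x\pmod t$. Each residue class contains $4t+3$ values of $i$. Hence $S$ contains $t$ segment hubs from zone $\zeta-1$, with total deficit $ta$. It follows that $S$ contains no root and at most $t+1$ segment hubs.

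Now choose a layer $d'\ne d$ that none of these segment hubs uses for color $j_0$ in (E3). This is possible because $D>t+2$. For clean copies $c'$ of color $j_0$, the hub $p(c',f_0,d')$ lies outside $N[S]$. Case (i) cannot apply to it, and (ii) applies only if the schedule of $c'^{f_0}$ has $\lambda(j_0)=d-d'$.

The map $c'\mapsto c'^{f_0}$ is a bijection from the copies of color $j_0$ to the copies of one color in zone $\zeta-1$. Among the latter, all schedules occur equally often, and some schedule has $\lambda(j_0)\neq d-d'$. So $S$ misses $\Omega(m)$ hubs, a contradiction for large $m$. ∎

**Proof of Theorem 4.1.** Let $\Gamma$ have $B$ blocks. It has at most $5B$ segments and, by (T3), at most $tB$ tiles. Each copy thus contributes $aB$ peripheral players and at most $11tDB$ hubs. There are no more roots than copies. With $\kappa=12tD$ we get $|H|\le\kappa|L|/a$, and therefore
$$2+\frac{|L|}{|V|}\ge3-\frac{\kappa}{\alpha-1+\kappa}.$$
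Also $\beta<3\le\alpha+1$. By Lemmas 2.1, 4.2 and 4.3, the network together with any number of isolated players is a NE.

As $m$ varies, the sizes $|V|$ form an arithmetic progression whose difference depends only on $\alpha$. The same is true in Theorem 2.2, which covers $\alpha=2$. For given $n$, take the largest such size below $n$ and leave the remaining players isolated. ∎

## 5 Conclusions

We have studied when a selfishly built network can grow without bound and still leave players outside. For fixed parameters with $\beta>2$, this requires an integral edge price and $\beta\le3-1/\alpha$. At every integral price $\alpha\ge2$ it does occur, for penalties up to $3-O(1/\alpha)$. These equilibria depend on ties between strategies, and by Theorem 3.1 this is unavoidable.

We have not determined $\beta^*(\alpha)$ exactly for integers $\alpha\ge3$. Our constant $\kappa$ is enormous, since the proof uses $t=2^{300}$. It would be interesting to know whether $\alpha(3-\beta^*(\alpha))$ converges along the integers, and to what limit. Another problem is to find the true order of the largest component for $\beta\ge3$, where we have shown the bound $12\alpha^3$.
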